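# A Near-Optimal Algorithm for Every Regularizer in Stochastic Three-Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known optimal rate for minimizing $f(x)+g(x)+h(Ax)$ contains a $1/K$ term that reflects only the worst nonsmooth function $h$. We determine the complexity for each $h$ separately, allowing proximal steps on $g$ in arbitrary metrics. It is governed by one affine-invariant quantity $\chi_h(\varepsilon)$, a ratio of a matrix fidelity to an averaged Fenchel–Young gap. We give a stochastic ADMM-type algorithm that reaches accuracy $\varepsilon$ in $\tilde O(\chi_h(\varepsilon))+O(\sqrt{LD^2/\varepsilon}+\sigma^2D^2/\varepsilon^2)$ iterations. Averaging independent copies of $h$ leaves $\chi_h$ unchanged. For every $h$, we prove that no deterministic method can minimize all such averages with fewer than $\chi_h(\varepsilon)/2$ steps, even when each step is an arbitrary weighted least-squares solve. The bounds differ by at most a logarithm, and by a constant when $\chi_h$ grows like a power of $1/\varepsilon$. Consequences include the tight, dimension-free rates $K^{-2}$ for nuclear, group and $\ell_1$ norms, and $K^{-2q/|q-2|}$ for $q$-th power losses.

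## 1 INTRODUCTION

We study the three-composite problem

$$\min_{x\in\mathbb R^d}\ \big[P(x)\triangleq f(x)+g(x)+h(Ax)\big].\tag{1}$$

The function $f$ is convex with an $L$-Lipschitz gradient, and is accessed through unbiased gradient estimates of variance at most $\sigma^2$. The function $g$ is convex, closed and proper, and $A:\mathbb R^d\to\mathbb R^m$ is linear. The function $h:\mathbb R^m\to\mathbb R$ is convex and Lipschitz, so the domain of its conjugate $h^*$ has a finite diameter $M$.

We are also given a compact convex set $\mathcal Y\subset\mathbb R^m$ of diameter $R$, and we assume $R,M>0$. Errors are measured against
$$P^*\triangleq\min\{P(x):Ax\in\mathcal Y\}.$$
We assume that this value is finite and attained at a point $x^*$ with $\|x^*-x^0\|\le D$. It is the optimal value of (1) whenever $\mathcal Y$ contains the image of a minimizer, for example when $\mathrm{dom}\,g$ is compact and $\mathcal Y=A(\mathrm{dom}\,g)$.

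Zhao, Haskell and Tan [1] gave a primal-dual method for (1). On bounded domains, its expected error after $K$ iterations is

$$O\big(L/K^2+\|A\|/K+\sigma/\sqrt K\big),\tag{2}$$

which is optimal in the worst case. The middle term has the same order for every $h$, although $h$ is chosen by the user and known explicitly. ADMM with penalty matrices, reweighted least squares and interior-point methods all try to exploit this knowledge by adapting a metric to $h$.

This raises two questions. For a given $h$, how fast can any such method be? How should the metric be chosen? We answer both.

### 1.1 Saddle-Point Form and the Modulus

The saddle-point form of (1) replaces $h(Ax)$ by $\max_\lambda\langle\lambda,Ax\rangle-h^*(\lambda)$. The error of this representation at a point $(y,\lambda)$ is the Fenchel–Young gap
$$G(y,\lambda)\triangleq h(y)+h^*(\lambda)-\langle\lambda,y\rangle\ge0 .$$

A *pair* $\omega=(\alpha,\beta)$ consists of finitely supported distributions $\alpha$ on $\mathcal Y$ and $\beta$ on $\mathrm{dom}\,h^*$. We write $u,w$ for their means and $C_\alpha,C_\beta$ for their covariance matrices. The fidelity of positive semidefinite matrices is $\mathrm{Fid}(C,C')\triangleq\operatorname{Tr}(C^{1/2}C'C^{1/2})^{1/2}$. Put

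$$\mathrm{Gap}(\omega)\triangleq\mathbb E_{\alpha\otimes\beta}\,G=\mathbb E_\alpha h+\mathbb E_\beta h^*-\langle u,w\rangle,\qquad \mathrm{Fid}(\omega)\triangleq\mathrm{Fid}(C_\alpha,C_\beta).$$

The *modulus* of $h$ on $\mathcal Y$, and a companion function, are

$$\chi_h(\varepsilon)\triangleq\sup_\omega\frac{\mathrm{Fid}(\omega)}{\mathrm{Gap}(\omega)+\varepsilon},\qquad \rho_h(t)\triangleq\sup_\omega\big[t\,\mathrm{Fid}(\omega)-\mathrm{Gap}(\omega)\big].\tag{3}$$

The modulus is large when nearly complementary primal and dual points can both vary widely in the same directions. For $t\ge0$ we have $\rho_h(t)\ge0$, and $\rho_h(t)\le\varepsilon$ if and only if $t\chi_h(\varepsilon)\le1$.

### 1.2 Related Works

The rate (2) was obtained without the general term $g$ in [2], and for (1) in [1]. Accelerated ADMM variants have the same $1/K$ term [3, 4]. Matching lower bounds are known for matrix-vector products [5], for proximal oracles [6] and for ADMM-type methods [4]. Each uses a specially chosen nonsmooth function.

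Faster rates for splitting methods have relied on smoothness, strong convexity or error bounds; see, e.g., [7–9]. Adaptive penalties and preconditioners are studied in [10–13]. Recent work obtains faster first-order rates from the shape of the feasible set [14, 15]. We are not aware of a result that identifies the best achievable rate for an arbitrary prescribed $h$.

Interior-point methods [16] and $\ell_q$-regression algorithms [17, 18] use a number of least-squares solves that is logarithmic in $1/\varepsilon$ but polynomial in the problem size. For separable objectives, Dong et al. [19] bound the total number of subgradient calls, which is a different resource.

Several of our tools are borrowed.

- The treatment of $f$ follows Lan [20], with the stabilization of [21].
- The metric step is a form of optimistic follow-the-regularized-leader [22]. Its joint primal-dual regularizer is in the spirit of Sherman's area convexity [23].
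- Matrix square roots play a related role in full-matrix AdaGrad [24]. The properties of fidelity that we use are classical [25].
- The lower bound uses a resisting oracle [26]. The aim of matching bounds for every geometry parallels [27].

### 1.3 Lower Bound and Optimality

We count calls to the following oracle.

> **Quadratic step.** Given any strictly convex quadratic function $Q$, return $\arg\min_x\,[g(x)+Q(x)]$.

A method knows $h$, $\mathcal Y$ and $A$, and may compute freely between calls. The algorithms of [1] fit this model, as does ADMM with any penalty matrices. When $g$ is a linear function restricted to an affine subspace, a call is a weighted least-squares solve. The model then covers Newton, interior-point and reweighting schemes that access the subspace only through such solves.

Let $h^{[p]}(y_1,\dots,y_p)\triangleq\frac1p\sum_ih(y_i)$, with reference set $\mathcal Y^p$. Empirical losses and separable penalties have this form. Let $N_h(\varepsilon)$ be the least $K$ with the following property: for every $p$, some deterministic method with $K$ calls achieves error at most $\varepsilon$ on $g+h^{[p]}$, for every $g$ whose domain meets $\mathcal Y^p$.

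Our main result is that, for **every** $h$, $\mathcal Y$ and $\varepsilon>0$,

$$\tfrac12\,\chi_h(\varepsilon)\ \le\ N_h(\varepsilon)\ \le\ C\,\big(1+\chi_h(\varepsilon)\big)\log(2+RM/\varepsilon),\tag{4}$$

where $C$ is universal. If $\chi_h(\varepsilon)=\Theta(\varepsilon^{-a})$ for some $a>0$, then $N_h(\varepsilon)=\Theta(\chi_h(\varepsilon))$.

A quadratic step can cost more than an iteration of [1], because it may involve a linear system in $A$. Rates faster than (2) therefore do not contradict the lower bounds for matrix-vector products.

### 1.4 Main Contributions

First, we give a stochastic algorithm whose complexity is governed by $\chi_h$ (Theorem 1). Its dependence on $L$ and $\sigma$ is optimal, with no logarithmic loss, and it does not need the number of iterations in advance.

Second, we prove the lower bound in (4) for every $h$ (Theorem 2). It holds for affine constraints and allows dense weight matrices.

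Third, we evaluate $\chi_h$ for several families (Section 5). In particular, the $1/K$ term improves to $1/K^2$ in all three applications studied in [1]. The same holds for the nuclear norm, which is not separable, at every matrix size.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_H^2=\langle y,Hy\rangle$, and $\|\cdot\|_*$, $\|\cdot\|_F$ for the nuclear and Frobenius norms. Proofs are in the supplemental Sections S-1 to S-5, which follow the references.

## 2 ALGORITHMS

The algorithm takes weights $1=a_1\le a_2\le\cdots$. With $a_0=\gamma_0=0$, define

$$S_k=\sum_{s\le k}a_s,\qquad V_k=\Big(\sum_{s\le k}a_s^2\Big)^{1/2},\qquad\gamma_k=L\max_{1\le s\le k}\frac{a_s^2}{S_s}+\frac{\sigma V_k}{D}.\tag{5}$$

To keep the metric nonsingular, iteration $k$ pads the covariances. With $\zeta_k=1/(3a_k^2)$, let
$$C_{\alpha,k}=C_\alpha+\frac{\zeta_k^2R^2}{m}I,\qquad C_{\beta,k}=C_\beta+\frac{\zeta_k^2M^2}{m}I,\qquad\mathrm{Fid}_k(\omega)=\mathrm{Fid}(C_{\alpha,k},C_{\beta,k}).$$
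Iteration $s$ produces a point $(y^s,\lambda^s)$, which defines
$$\ell_s(\omega)\triangleq\mathrm{Gap}(\omega)+\langle\lambda^s-w,\;y^s-u\rangle .$$
The terms $\langle u,w\rangle$ cancel, so $\ell_s$ is affine in $\omega$.

**Algorithm 1** Stochastic ADMM with a Fidelity Metric

**Initialize:** $\bar x^0=x^0\in\mathrm{dom}\,g$. **For** $k=1,2,\dots$:

1. *Metric step.* Compute
$$\omega^k\in\arg\max_\omega\Big[\Psi_k(\omega)\triangleq\frac{a_k}2\big(\mathrm{Fid}_k(\omega)-\mathrm{Gap}(\omega)\big)-\sum_{s<k}a_s\ell_s(\omega)\Big].\tag{6}$$
Let $u^k,w^k$ be its means. Let $H_k\succ0$ solve $H_kC_{\alpha,k}H_k=C_{\beta,k}$ for its padded covariances.

2. *Interpolation.* Set
$$z^k=x^0+\frac{\gamma_{k-1}}{\gamma_k}(x^{k-1}-x^0),\qquad\tilde x^k=\frac{S_{k-1}\bar x^{k-1}+a_kz^k}{S_k}.$$
Draw a stochastic gradient $v^k$ of $f$ at $\tilde x^k$.

3. *Quadratic step.*
$$x^k=\arg\min_x\ g(x)+\langle v^k+A^Tw^k,x\rangle+\frac12\|Ax-u^k\|_{H_k}^2+\frac{\gamma_k}{2a_k}\|x-z^k\|^2.\tag{7}$$

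4. *Multiplier and average.*
$$y^k=Ax^k,\qquad\lambda^k=w^k+H_k(y^k-u^k),\qquad\bar x^k=\frac{S_{k-1}\bar x^{k-1}+a_kx^k}{S_k}.\tag{8}$$

**Output:** $\bar x^k$.

If $L=\sigma=0$, we set $z^k=x^0$ and assume that $A$ is injective.

Step (7) is an ADMM update with slack variable $u^k$, multiplier $w^k$ and penalty matrix $H_k$. The new ingredient is (6), which selects all three together. The penalty matrix is the positive definite map that carries the primal covariance to the dual covariance.

**Remark 1 (Cost of the metric step).** Problem (6) is a concave maximization that does not involve $f$, $g$ or $A$. Past iterates enter only through $\sum_sa_sy^s$ and $\sum_sa_s\lambda^s$. A maximizer exists: Carathéodory's theorem bounds the number of atoms needed, and $h^*$ is lower semicontinuous with bounded domain.

For absolute values, Euclidean norms and nuclear norms, (6) can be replaced by a semidefinite program of polynomial size without changing the bounds of Section 5 (see Section S-5). For a general high-dimensional $h$, we bound only the number of oracle calls.

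### 2.1 Extension to Multiple Nonsmooth Terms

Suppose that $h(Ax)=\sum_ih_i(A_ix)$ and $\mathcal Y=\prod_i\mathcal Y_i$. Lemma S-1 shows that

$$\rho_h=\sum_i\rho_{h_i},\qquad\text{and in particular}\qquad\chi_{h^{[p]}}=\chi_h\ \text{ for all }p.\tag{9}$$

Step (6) may then be run for each $h_i$ separately and in parallel, which gives a block-diagonal $H_k$. Summing Lemma S-2 over the blocks shows that the results below hold for this version, with $RM$ replaced by $\sum_iR_iM_i$.

## 3 CONVERGENCE ANALYSIS

**Preliminaries.** Let $\mathcal F_k$ be the history before $v^k$ is drawn, and let $\delta^k=v^k-\nabla f(\tilde x^k)$.

**Assumption 1.** *Almost surely, $\mathbb E[\delta^k\mid\mathcal F_k]=0$ and $\mathbb E[\|\delta^k\|^2\mid\mathcal F_k]\le\sigma^2$.*

**Main Results.** We first treat arbitrary weights. Define
$$\mathcal R_K\triangleq RM+\sum_{k=1}^K\frac{a_k+a_{k-1}}2\;\rho_h\Big(\frac{a_k-a_{k-1}}{a_k+a_{k-1}}\Big).$$

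**Proposition 1.** *Under Assumption 1, for every $K\ge1$,*
$$\mathbb E P(\bar x^K)-P^*\le\frac1{S_K}\Big[\frac{LD^2}2\max_{k\le K}\frac{a_k^2}{S_k}+\frac32\sigma DV_K+\mathcal R_K\Big].\tag{10}$$

We now choose the weights in stages. Let $\varepsilon_0=\max\{RM,LD^2,\sigma D\}$ and $\varepsilon_j=2^{-j}\varepsilon_0$. Stage $0$ consists of the first iteration, so its length is $n_0=1$. Stage $j\ge1$ has $n_j$ iterations, over which the weight quadruples:

$$n_j=1+\Big\lfloor\chi_h(\varepsilon_j)+\sqrt{LD^2/\varepsilon_j}+\sigma^2D^2/\varepsilon_j^2\Big\rfloor,\qquad a_k=4^{1/n_j}a_{k-1}.\tag{11}$$

**Theorem 1.** *Under Assumption 1 and with the weights (11), the expected error at the end of stage $J\ge1$ is at most $64\,\varepsilon_J$. Hence, for every $\varepsilon>0$, Algorithm 1 reaches $\mathbb EP(\bar x^K)-P^*\le\varepsilon$ with*

$$K=O\Big(\sum_{i\ge0}\chi_h(2^i\varepsilon)+\log\Big(2+\frac{RM}\varepsilon\Big)+\sqrt{\frac{LD^2}\varepsilon}+\frac{\sigma^2D^2}{\varepsilon^2}\Big),\tag{12}$$

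*where the implied constant is universal.*

**Remark 2.** Lemma S-1(ii) with $H=I$ gives $\mathrm{Fid}(\omega)\le RM$, so $\chi_h(\varepsilon)\le RM/\varepsilon$. For $\mathcal Y=A(\mathrm{dom}\,g)$ we have $R\le\|A\|\operatorname{diam}(\mathrm{dom}\,g)$. Thus (12) never exceeds, up to a constant, the iteration count that [1] gives for the primal error. Its last two terms are necessary numbers of gradient calls even when $h\circ A$ is absent [20, 26].

The weights $a_k=k^2$ require no knowledge of $\chi_h$ and suffice in many cases.

**Corollary 1.** *Suppose that $\rho_h(t)\le\kappa t^2/4$ for all $t\ge0$, which holds if $\mathrm{Fid}^2\le\kappa\,\mathrm{Gap}$ for all pairs. Under Assumption 1 and with $a_k=k^2$, for every $K\ge1$,*
$$\mathbb EP(\bar x^K)-P^*\le\frac{9LD^2}{2K^2}+\frac{3\kappa}{4K^2}+\frac{3RM}{K^3}+\frac{3\sigma D}{\sqrt K}.$$

## 4 A MATCHING LOWER BOUND

**Theorem 2.** *Fix $h$, $\mathcal Y$, $\varepsilon>0$ and an integer $K$ with $1\le K<\chi_h(\varepsilon)/2$. There is an integer $p$ with the following property. For every deterministic method that makes $K$ quadratic steps, there is a function $g$, linear on an affine subspace of $\mathbb R^{pm}$ and $+\infty$ elsewhere, such that the output $\hat x$ on $P=g+h^{[p]}$ satisfies*
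$$P(\hat x)-\min_{x\in\mathcal Y^p}P(x)>\varepsilon .$$

The adversary maintains a primal candidate and a dual candidate. Each is consistent with all answers so far, but the two are incompatible with each other. It answers a query by perturbing both candidates on a fresh group of blocks, using samples from $\alpha$ and $\beta$. Fidelity guarantees that no metric makes both perturbations small, and this leaves room for an answer that excludes neither candidate.

**Corollary 2.** *The bounds (4) hold. If $\chi_h(\varepsilon)=\Theta(\varepsilon^{-a})$ as $\varepsilon\to0$ for some $a>0$, then $N_h(\varepsilon)=\Theta(\varepsilon^{-a})$.*

*Proof.* At least one call is needed to find a point of $\mathrm{dom}\,g$, so Theorem 2 gives the lower bound. The function $h^{[p]}$ has the same modulus as $h$ by (9), and the same product $RM$. Apply Theorem 1 with $L=\sigma=0$. In (12), each term of the sum is at most $\chi_h(\varepsilon)$, and the terms with $2^i\varepsilon>RM$ total at most $2$. Under power growth the sum is dominated by a geometric series. ∎

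**Remark 3 (Scope).** Theorem 2 does not depend on demanding exact feasibility: its proof also shows that the value $P^*$ cannot be estimated within $\varepsilon/2$. It does concern deterministic methods and sufficiently many copies of $h$. For a fixed number of copies, dimension-dependent methods [16–18] can be faster at high accuracy. We leave open whether randomization can beat $\chi_h$.

## 5 APPLICATIONS

### 5.1 Evaluating the Modulus

**Proposition 2.** *Let $0<\varepsilon\le1$.*

*(a) Every $h$ satisfies $\mathrm{Fid}^2\le mRM\cdot\mathrm{Gap}$, and so $\chi_h(\varepsilon)\le\min\{RM/\varepsilon,\ \frac12\sqrt{mRM/\varepsilon}\}$. This is tight up to a constant: for $h(y)=\|y_+\|$ on the unit ball with $m\ge2$, we have $\chi_h(\varepsilon)\ge\frac14\min\{1/\varepsilon,\sqrt{m/\varepsilon}\}$.*

*(b) If $h$ is not differentiable at some interior point of $\mathcal Y$, then $\chi_h(\varepsilon)=\Theta(\varepsilon^{-1/2})$, with constants depending on $h$ and $\mathcal Y$.*

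*(c) Let $h=\frac1n\|\cdot\|_*$ on $n\times n'$ matrices with $n\le n'$, and let $\mathcal Y$ be the unit ball of the spectral norm. Then $\mathrm{Fid}^2\le2\,\mathrm{Gap}$, and for all $n,n'$,*
$$\frac{1-\sqrt{\varepsilon/2}}{\sqrt{2\varepsilon}}\le\chi_h(\varepsilon)\le\frac1{\sqrt{2\varepsilon}} .$$
*The case $n=1$ is the Euclidean norm, including the absolute value.*

*(d) Let $1<q<\infty$, and let $h(y)=|y|^q/q$ on $\mathcal Y=[-1,1]$, continued by its tangent lines. Then $\chi_h(\varepsilon)=\Theta_q(\varepsilon^{-|1/2-1/q|})$.*

*(e) If $h$ is $L_h$-smooth, and $\mu$-strongly convex on $\mathcal Y$, then $\chi_h(\varepsilon)\le\sqrt{L_h/\mu}$.*

Combining this with Section 4 gives the following errors after $K$ quadratic steps, uniformly in the number of copies.

| Function $h$ | Minimax error |
|---|---|
| Norm of the positive part, in dimension $m\ge K$ | $\Theta(K^{-1})$ |
| Any fixed $h$ with an interior kink | $\Theta(K^{-2})$ |
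| $\ell_1$, group or nuclear norm, of any size | between $\frac{1-o(1)}{8K^2}$ and $\frac{3+o(1)}{2K^2}$ |
| $q$-th power, $q\ne2$ | $\Theta(K^{-2q/\lvert q-2\rvert})$ |

Part (e) and Theorem 1 also recover the linear rate known for well-conditioned functions [8].

### 5.2 Fused, Group and Nuclear-Norm Penalties

Consider $f(x)+\sum_ic_i\|A_ix\|_*$. Suppose that $A_ix$ is a matrix whose smaller dimension is $n_i$, and that $A_ix^*$ has spectral norm at most $r_i$. By Proposition 2(c), scaling and (9), Corollary 1 gives

$$\mathbb EP(\bar x^K)-P^*\le\frac{9LD^2}{2K^2}+\Big(\frac3{2K^2}+\frac{12}{K^3}\Big)\sum_ic_in_ir_i+\frac{3\sigma D}{\sqrt K}.\tag{13}$$

Here $g=0$, so (7) is one linear system. The case $n_i=1$ includes graph-guided logistic regression, the graph-guided fused lasso and the sparse overlapping group lasso, which are the three applications in [1].

### 5.3 Maximum Flow

Take a directed graph with $m$ arcs of unit capacity. Let $g(x)=-\mathrm{val}(x)$ on the flows that are conserved at all non-terminal vertices. On each arc let $h_e=\operatorname{dist}(\cdot,[0,1])$ and $\mathcal Y_e=[0,1]$. Each quadratic step is then an electrical flow computation.

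By Proposition 2(a) and Corollary 1,
$$\mathrm{val}(\bar x^K)-\sum_eh_e(\bar x_e^K)\ge\mathrm{OPT}-8m/K^2 .$$
Clipping $\bar x^K$ to $[0,1]^m$ creates total excess at most $\sum_eh_e(\bar x^K_e)$. A path decomposition therefore yields a feasible flow of value at least $\mathrm{OPT}-8m/K^2$, which can be rounded to an integral flow without loss.

Thus, in exact arithmetic, $O(m^{1/3})$ electrical flows and $O(m^{1/3})$ augmenting paths give a maximum flow. Mądry [28] uses $\tilde O(m^{3/7})$ electrical flows, and the exponent $1/3$ was reached in [29] with the stronger primitive of $\ell_2$–$\ell_p$ flows. Graph-specific algorithms are now faster [30]. The interest here is that the exponent follows from a general-purpose bound.

# Supplemental Material

## S-1 Properties of Fidelity

**Lemma S-1.** *Let $C,C'\succeq0$.*

*(i) If $C=XX^T$ and $C'=ZZ^T$, then $\mathrm{Fid}(C,C')=\|X^TZ\|_*$. Fidelity is nondecreasing and subadditive in each argument.*

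*(ii) For every $H\succ0$,*
$$\mathrm{Fid}(C,C')\le\sqrt{\operatorname{Tr}(HC)\operatorname{Tr}(H^{-1}C')}\le\tfrac12\big[\operatorname{Tr}(HC)+\operatorname{Tr}(H^{-1}C')\big].$$
*If $C,C'\succ0$, equality holds throughout for the solution $H\succ0$ of $HCH=C'$. In that case $\mathrm{Fid}$ is differentiable at $(C,C')$, with gradient $(H/2,H^{-1}/2)$.*

*(iii) The identities (9) hold.*

*Proof.* (i) The nonzero squared singular values of $X^TZ$ are the nonzero eigenvalues of $CC'$. Adding a positive semidefinite matrix to $C$ appends columns to $X$, and hence rows to $X^TZ$. This gives monotonicity and subadditivity.

(ii) Write $X^TZ=(H^{1/2}X)^T(H^{-1/2}Z)$, and bound the nuclear norm of the product by the product of the Frobenius norms. For $H=C^{-1/2}(C^{1/2}C'C^{1/2})^{1/2}C^{-1/2}$, both traces equal $\mathrm{Fid}(C,C')$. Fidelity is smooth on positive definite pairs, so its gradient is that of the linear majorant that touches it.

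(iii) For separable $h$, the gap of a pair is the sum of the gaps of its marginals. Take $H$ block diagonal in (ii), using continuity for singular blocks. This shows that the fidelity is at most the sum of the marginal fidelities, and product distributions give equality. Hence $\rho_h=\sum_i\rho_{h_i}$.

Multiplying $h$ by $c>0$ multiplies both $\mathrm{Fid}$ and $\mathrm{Gap}$ by $c$. So $\rho_{h^{[p]}}=\rho_h$, and $\rho$ determines $\chi$. ∎

## S-2 The Metric Step

The vectors $\lambda^k$ need not be subgradients of $h$. The next lemma shows that on average they behave like subgradients, whatever points $y^k$ occur.

**Lemma S-2.** *Let $y^1,\dots,y^K\in\mathbb R^m$ be arbitrary, and let $\omega^k$, $H_k$ and $\lambda^k$ be generated as in (6) and (8). Put $\bar y=S_K^{-1}\sum_ka_ky^k$. Then for every $y\in\mathcal Y$,*
$$S_K\big[h(\bar y)-h(y)\big]\le\sum_{k=1}^Ka_k\langle\lambda^k,y^k-y\rangle+\mathcal R_K .$$

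*Proof.* Let $\Phi_0=0$ and
$$\Phi_k(\omega)\triangleq\frac{a_k}2\big(\mathrm{Fid}_k(\omega)+\mathrm{Gap}(\omega)\big)-\sum_{s\le k}a_s\ell_s(\omega)=\Psi_k(\omega)-a_k\langle\lambda^k-w,y^k-u\rangle .$$

*Step 1: $\sup\Phi_k\le\Psi_k(\omega^k)$.* Write $H=H_k$. Let $\Psi^H$ be $\Psi_k$ with $\mathrm{Fid}_k$ replaced by $\frac12[\operatorname{Tr}(HC_{\alpha,k})+\operatorname{Tr}(H^{-1}C_{\beta,k})]$. Since $C_\alpha=\mathbb E_\alpha yy^T-uu^T$, and similarly for $\beta$,
$$\Psi^H(\omega)=(\text{an affine function of }\omega)-\frac{a_k}4\|w-Hu\|_{H^{-1}}^2 .$$
The same identity holds for every $H\succ0$, so $\Psi_k=\min_H\Psi^H$ is concave.

Fix $\omega$, and consider the segment of mixtures from $\omega^k$ to $\omega$. By Lemma S-1(ii), $\Psi_k\le\Psi^H$, and the two functions have the same value and the same directional derivative at $\omega^k$. This derivative is nonpositive because $\omega^k$ maximizes $\Psi_k$. Since $\Psi^H$ is quadratic along the segment,

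$$\Psi_k(\omega)\le\Psi_k(\omega^k)-\frac{a_k}4\|r\|_{H^{-1}}^2,\qquad r\triangleq(w-w^k)-H(u-u^k).\tag{S1}$$

By (8), $(\lambda^k-w)-H(y^k-u)=-r$. All vectors $b,c$ satisfy $-4\langle b,c\rangle\le\|b-Hc\|_{H^{-1}}^2$. Therefore
$$-a_k\langle\lambda^k-w,y^k-u\rangle\le\frac{a_k}4\|r\|_{H^{-1}}^2 .$$
Adding this to (S1) proves the claim.

*Step 2: the cost of increasing the weight.* The padding does not increase with $k$, so $\mathrm{Fid}_k\le\mathrm{Fid}_{k-1}$ for $k\ge2$. Since $a_0=0$, for all $k\ge1$,
$$\Psi_k-\Phi_{k-1}\le\frac{a_k-a_{k-1}}2\,\mathrm{Fid}_k-\frac{a_k+a_{k-1}}2\,\mathrm{Gap}.$$
We have $\operatorname{Tr}C_\alpha\le R^2$ and $\operatorname{Tr}C_\beta\le M^2$. Subadditivity and Lemma S-1(ii) with $H=I$ then give
$$\mathrm{Fid}_k\le\mathrm{Fid}+3\zeta_kRM=\mathrm{Fid}+RM/a_k^2 .$$
Also
$$\sum_k\frac{a_k-a_{k-1}}{a_k^2}\le1+\sum_{k\ge2}\Big(\frac1{a_{k-1}}-\frac1{a_k}\Big)\le2 .$$
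Combining these facts with Step 1 and the definition of $\rho_h$, and summing over $k$, gives $\sup\Phi_K\le\mathcal R_K$.

*Step 3.* Evaluate $\Phi_K$ at the point masses at $y\in\mathcal Y$ and $\lambda\in\mathrm{dom}\,h^*$. Since $\mathrm{Fid}_K$ and $\mathrm{Gap}$ are nonnegative,
$$\sum_ka_k\big[\langle\lambda,y^k\rangle-h^*(\lambda)-h(y)-\langle\lambda^k,y^k-y\rangle\big]\le\mathcal R_K .$$
Take the supremum over $\lambda$. ∎

## S-3 Proofs of the Upper Bounds

**Proof of Proposition 1.** Let $\phi=f+g$. We have $\bar x^k-\tilde x^k=(a_k/S_k)(x^k-z^k)$. Smoothness and convexity of $f$ give
$$S_kf(\bar x^k)\le S_{k-1}f(\bar x^{k-1})+a_kf(x^*)+a_k\langle\nabla f(\tilde x^k),x^k-x^*\rangle+\frac{La_k^2}{2S_k}\|x^k-z^k\|^2 .$$
The optimality condition of (7), with (8), gives
$$a_k\big[g(x^k)-g(x^*)+\langle v^k+A^T\lambda^k,x^k-x^*\rangle\big]\le\frac{\gamma_k}2\big(\|x^*-z^k\|^2-\|x^*-x^k\|^2-\|x^k-z^k\|^2\big).$$
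Add these inequalities, and use the convexity of $g$ and $\gamma_k-La_k^2/S_k\ge\sigma V_k/D$. Applying Young's inequality to $a_k\langle\delta^k,z^k-x^k\rangle$ yields

$$\begin{aligned}&S_k\phi(\bar x^k)-S_{k-1}\phi(\bar x^{k-1})-a_k\phi(x^*)+a_k\langle\lambda^k,y^k-Ax^*\rangle\\&\quad\le\frac{\gamma_k}2\big(\|x^*-z^k\|^2-\|x^*-x^k\|^2\big)+a_k\langle\delta^k,x^*-z^k\rangle+\frac{Da_k^2\|\delta^k\|^2}{2\sigma V_k}.\end{aligned}\tag{S2}$$

The last two terms are absent if $\sigma=0$. By convexity of the squared norm,
$$\gamma_k\|x^*-z^k\|^2\le\gamma_{k-1}\|x^*-x^{k-1}\|^2+(\gamma_k-\gamma_{k-1})D^2 .$$
So the distance terms in (S2) sum to at most $\gamma_KD^2/2$.

The iterates are square integrable by induction, and $z^k$ is $\mathcal F_k$-measurable. Hence the inner products with $\delta^k$ have mean zero. Since $\sum_ka_k^2/V_k\le2V_K$, the last terms have total expectation at most $\sigma DV_K$.

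Sum (S2) over $k$ and add Lemma S-2 with $y=Ax^*$, noting that $\bar y=A\bar x^K$. The terms in $\lambda^k$ cancel. Substituting (5) gives (10). ∎

**Proof of Theorem 1.** Let $K$ be the end of stage $J$. The $n_j$ are nondecreasing, and the weights in stage $j$ lie in $[4^{j-1},4^j]$. In particular $S_K\ge4^{J-1}n_J$. We bound the three terms of (10).

*The term $\mathcal R_K$.* In stage $j\ge1$,
$$\frac{a_k-a_{k-1}}{a_k+a_{k-1}}=\tanh\frac{\ln2}{n_j}\le\frac1{n_j}.$$
Since $n_j\ge\chi_h(\varepsilon_j)$, the corresponding value of $\rho_h$ is at most $\varepsilon_j$. In stage $0$, $\rho_h(1)\le RM\le\varepsilon_0$. Thus
$$\mathcal R_K\le\varepsilon_0+\sum_{j=0}^J4^jn_j\varepsilon_j\le2^{J+1}n_J\varepsilon_0\le8S_K\varepsilon_J .$$

*The smooth term.* In stage $j\ge1$ we have $S_k\ge4^{j-2}n_{j-1}$ and $n_{j-1}\ge\sqrt{LD^2/\varepsilon_{j-1}}$. Hence
$$LD^2\frac{a_k^2}{S_k}\le4^{j+2}\sqrt{LD^2\varepsilon_{j-1}}\le4^{J+2}\sqrt{2LD^2\varepsilon_J}\le4^{J+2}\sqrt2\,n_J\varepsilon_J .$$
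The final bound also holds for $k=1$. This term therefore contributes at most $32\sqrt2\,\varepsilon_J$.

*The noise term.* Since $V_K^2\le4^JS_K$, it contributes at most $3\sigma D/\sqrt{n_J}\le3\varepsilon_J$.

The total is less than $64\varepsilon_J$.

To prove (12) we may assume $\varepsilon\le\varepsilon_0$. Take the least $J$ with $64\varepsilon_J\le\varepsilon$, so that $\varepsilon_{J-i}>2^i\varepsilon/128$. By (3), $\chi_h(\varepsilon_{J-i})\le128\,\chi_h(2^i\varepsilon)$. The terms of $\sum_jn_j$ involving $L$ and $\sigma$ are geometric. Finally, $J+1=O(1+\log(\varepsilon_0/\varepsilon))$ is absorbed by the last three terms of (12). ∎

**Proof of Corollary 1.** The sufficient condition follows from $t\sqrt{\kappa s}-s\le\kappa t^2/4$ for $s\ge0$. Since $(2k-1)^2\le2(k^2+(k-1)^2)$, each summand in $\mathcal R_K$ is at most $\kappa/4$. Also $S_k\ge k^3/3$ and $V_K\le K\sqrt{S_K}$. Substitute these bounds into (10). ∎

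## S-4 Proof of Theorem 2

We first show that a random sample can satisfy a few linear equations exactly after being shrunk slightly on average.

**Lemma S-3.** *Let $Y_1,\dots,Y_n$ be independent samples from a distribution with $q$ atoms, each of mass at least $\mu$. Let $T_1,\dots,T_n$ map the atoms to $\mathbb R^r$, with $\mathbb ET_i(Y_i)=0$. There are functions $\theta_1,\dots,\theta_n\in[0,1]$ of the sample such that $\sum_i\theta_iT_i(Y_i)=0$ always, and*
$$\mathbb E\sum_i(1-\theta_i)\le\mu^{-1}\sqrt{nr\ln(nq+1)/2}.$$

*Proof.* Let $\theta$ maximize $\sum_i\theta_i$ under these constraints. By linear programming duality, the maximum equals
$$\min_c\ \sum_i\big(1+\langle c,T_i(Y_i)\rangle\big)_+ .$$
We may restrict $c$ to the span of the vectors $T_i(Y_i)$. Within this span, the minimum is attained at a vertex of the arrangement of hyperplanes $1+\langle c,T_i(Y_i)\rangle=0$. A vertex is determined by at most $r$ pairs (index, atom). It therefore belongs to a nonrandom set $\mathcal C$ of size at most $(nq+1)^r$.

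For fixed $c$, let $Z_i(c)=\min\{(1+\langle c,T_i(Y_i)\rangle)_+,\,1/\mu\}$. Then $\mathbb EZ_i(c)\ge1$. Indeed, if the cap is reached at some atom, that atom alone contributes at least $1$. Otherwise $Z_i(c)\ge1+\langle c,T_i(Y_i)\rangle$, which has mean $1$.

The $Z_i(c)$ are independent and lie in $[0,1/\mu]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\max_{c\in\mathcal C}\Big[n-\sum_iZ_i(c)\Big]\le\mu^{-1}\sqrt{n\ln|\mathcal C|/2}.$$
The maximum on the left is at least $\sum_i(1-\theta_i)$. ∎

**Lemma S-4.** *Fix a pair $\omega$, a number $F<\mathrm{Fid}(\omega)$ and an integer $r$. The following holds for all sufficiently large $n$. Let $p\ge n$, let $\mathcal I$ be a set of $n$ blocks of $\mathbb R^{pm}$, let $H\succ0$ be any matrix on $\mathbb R^{pm}$, and let $\mathcal L,\mathcal L'$ be subspaces of codimension at most $r$. Then there are $\Delta\in\mathcal L$ and $\Delta'\in\mathcal L'$, supported on $\mathcal I$, such that $u+\Delta_i\in\mathcal Y$ for all $i$ and*
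$$\langle\Delta,\Delta'\rangle=0,\qquad\|\Delta\|_H\|\Delta'\|_{H^{-1}}\ge nF,\qquad\sum_{i\in\mathcal I}G(u+\Delta_i,w+\Delta_i')\le n\,\mathrm{Gap}(\omega).$$

*Proof.* Draw $Y_i\sim\alpha$ independently for $i\in\mathcal I$, and let $\psi(y)=h(y)-\langle w,y-u\rangle$. By Lemma S-3, we can choose $\theta$ so that the vector with blocks $\Delta_i=\theta_i(Y_i-u)$ lies in $\mathcal L$ and
$$\sum_i\theta_i\big(\psi(Y_i)-\mathbb E_\alpha\psi\big)=0 .$$
By convexity, $u+\Delta_i\in\mathcal Y$ and $\psi(u+\Delta_i)\le\theta_i\psi(Y_i)+(1-\theta_i)\mathbb E_\alpha\psi$. Therefore every realization satisfies
$$\sum_{i\in\mathcal I}\big[h(u+\Delta_i)-\langle w,\Delta_i\rangle\big]\le n\,\mathbb E_\alpha h .$$
Fix a realization $\Delta$ of largest $H$-norm.

Repeat the construction with $\beta$, with the function $h^*(\lambda)-\langle u,\lambda-w\rangle$, and with the subspace $\mathcal L'\cap\Delta^\perp$. Fix a realization $\Delta'$ of largest $H^{-1}$-norm. Adding the two resulting inequalities and using $\langle\Delta,\Delta'\rangle=0$ gives the bound on $\sum_iG$.

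It remains to bound the product of the norms. Let $X$ have one column for each primal outcome, equal to the shrunken vector times the square root of the probability of that outcome. Define $X_0$ in the same way with all $\theta_i=1$. Define $Z$ and $Z_0$ likewise on the dual side.

By independence, $X_0X_0^T$ and $Z_0Z_0^T$ are block diagonal, with $n$ blocks $C_\alpha$ and $C_\beta$ respectively. So $\|X_0^TZ_0\|_*=n\,\mathrm{Fid}(\omega)$. Lemma S-3 gives
$$\|X-X_0\|_F^2\le\eta_n nR^2,\qquad\|Z-Z_0\|_F^2\le\eta_n nM^2,$$
where $\eta_n\to0$ at a rate depending only on $\omega$ and $r$. Also $\|X_0\|_F^2\le nR^2$ and $\|Z\|_F^2\le nM^2$. Hence
$$\|\Delta\|_H\|\Delta'\|_{H^{-1}}\ge\|H^{1/2}X\|_F\|H^{-1/2}Z\|_F\ge\|X^TZ\|_*\ge n\big(\mathrm{Fid}(\omega)-2RM\sqrt{\eta_n}\big).$$
This is at least $nF$ for large $n$. ∎

**Proof of Theorem 2.**

*Setup.* Since $2K<\chi_h(\varepsilon)$, we can choose a pair $\omega$ and a number $F$ with
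$$2K\big(\mathrm{Gap}(\omega)+\varepsilon\big)<F<\mathrm{Fid}(\omega).$$
Take $n\ge3$ from Lemma S-4 with $r=2K+1$. Set $p=nK$ and $\tau=nF/2$, and split the $p$ blocks into $K$ groups of size $n$.

Choose $y_0\in\mathcal Y^p$ different from $(u,\dots,u)$, and put $\hat y=(u,\dots,u)-y_0$. Choose $\hat\lambda$ with $\langle\hat y,\hat\lambda\rangle=-\tau$, and put $\lambda_0=(w,\dots,w)-\hat\lambda$. For a subspace $\mathcal V$, to be fixed at the end, let
$$g(y)=-\tfrac1p\langle\lambda_0,y-y_0\rangle\ \text{ on }y_0+\mathcal V,\qquad g=+\infty\ \text{ elsewhere}.$$

In the variable $d=y-y_0$, a query asks for the minimizer of $\langle b,d\rangle+\frac12\langle d,Hd\rangle$ over $\mathcal V$, where $b$ and $H\succ0$ do not depend on $\mathcal V$. The answer $d$ is correct if and only if $d\in\mathcal V$ and $e\triangleq b+Hd\perp\mathcal V$.

Let $\mathcal U$ and $\mathcal W$ be the spans of the vectors $d$ and $e$ produced so far. The adversary updates $\hat y$ and $\hat\lambda$ while maintaining

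$$\mathcal U\perp\mathcal W,\qquad\hat y\perp\mathcal W,\qquad\hat\lambda\perp\mathcal U,\qquad\langle\hat y,\hat\lambda\rangle=-\tau.\tag{S3}$$

These conditions hold initially.

*Answering query $k$.* Change coordinates by multiplying primal vectors ($\mathcal U,\hat y,\Delta,d$) by $H^{1/2}$ and dual vectors ($\mathcal W,\hat\lambda,\Delta',b,e$) by $H^{-1/2}$. This preserves (S3), and the query relation becomes $e=b+d$.

Apply Lemma S-4 to group $k$. It supplies $\Delta$ and $\Delta'$ that, in the new coordinates, are orthogonal to each other and to $\mathcal U+\mathcal W+\operatorname{span}\{b,\hat y,\hat\lambda\}$, and satisfy $\|\Delta\|\|\Delta'\|\ge2\tau$. Set $\hat y^+=\hat y+\Delta$ and $\hat\lambda^+=\hat\lambda+\Delta'$.

Let $\Pi$ be the orthogonal projection onto $\mathcal E=(\mathcal U+\mathcal W)^\perp$. Decompose $b=b_{\mathcal U}+b_{\mathcal W}+2c$ with $c\in\mathcal E$. By (S3), $\langle\Pi\hat y,\Pi\hat\lambda\rangle=-\tau$. So for all real $t_1,t_2$,
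$$\|t_1\Pi\hat y^++t_2\Pi\hat\lambda^+\|^2-\|-t_1\Pi\hat y+t_2\Pi\hat\lambda\|^2=t_1^2\|\Delta\|^2+t_2^2\|\Delta'\|^2-4\tau t_1t_2\ge0 .$$
It follows that the linear functional
$$t_1\Pi\hat y^++t_2\Pi\hat\lambda^+\ \longmapsto\ \langle c,\,-t_1\hat y+t_2\hat\lambda\rangle$$
is well defined and has norm at most $\|c\|$. Represent it by a vector in the span of $\Pi\hat y^+$ and $\Pi\hat\lambda^+$. Since $\dim\mathcal E\ge3$, we can add a component orthogonal to this span to bring the norm to $\|c\|$. Using $c\perp\Delta,\Delta'$, we obtain $s\in\mathcal E$ with
$$\|s\|=\|c\|,\qquad\langle s+c,\hat y^+\rangle=0,\qquad\langle s-c,\hat\lambda^+\rangle=0 .$$

Answer with
$$d=-b_{\mathcal U}+s-c,\qquad\text{so that}\qquad e=b+d=b_{\mathcal W}+s+c .$$
Then $d\perp\mathcal W$, $e\perp\mathcal U$ and $\langle d,e\rangle=\|s\|^2-\|c\|^2=0$. The vector $\hat y^+$ is orthogonal to $\mathcal W$ and $e$, and $\hat\lambda^+$ is orthogonal to $\mathcal U$ and $d$. Finally $\langle\hat y^+,\hat\lambda^+\rangle=-\tau$. So (S3) holds again, and we return to the original coordinates.

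*Conclusion.* After $K$ queries, put $y^\circ=y_0+\hat y$ and $\lambda^\circ=\lambda_0+\hat\lambda$. Each group has been perturbed exactly once. By Lemma S-4, $y^\circ\in\mathcal Y^p$ and $\sum_iG(y_i^\circ,\lambda_i^\circ)\le p\,\mathrm{Gap}(\omega)$.

By (S3), all answers are correct both for $\mathcal V=\mathcal U$ and for $\mathcal V=\mathcal U+\operatorname{span}\{\hat y\}$. For the second choice and any $y\in y_0+\mathcal U$, the inequalities $h(y_i)\ge\langle\lambda_i^\circ,y_i\rangle-h^*(\lambda_i^\circ)$ give

$$p\big[P(y)-P(y^\circ)\big]\ge\langle\hat\lambda,y-y^\circ\rangle-\sum_iG(y_i^\circ,\lambda_i^\circ)\ge\tau-p\,\mathrm{Gap}(\omega)>p\,\varepsilon.\tag{S4}$$

If the output $\hat x$ lies in $y_0+\mathcal U$, make the second choice and apply (S4). Otherwise choose $\mathcal V=\mathcal U$. Then $P(\hat x)=+\infty$, while $P(y_0)$ is finite.

Inequality (S4) also shows that the values $P^*$ for the two choices differ by more than $\varepsilon$, as claimed in Remark 3. ∎

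## S-5 Proof of Proposition 2

If $\mathrm{Fid}^2\le\kappa\,\mathrm{Gap}$ for all pairs, then $\chi_h(\varepsilon)\le\frac12\sqrt{\kappa/\varepsilon}$, because $\mathrm{Gap}+\varepsilon\ge2\sqrt{\varepsilon\,\mathrm{Gap}}$. We also use the decomposition

$$\mathrm{Gap}=\big[\mathbb E_\alpha h-h(u)\big]+\big[\mathbb E_\beta h^*-h^*(w)\big]+G(u,w),\tag{S5}$$

whose three terms are nonnegative.

**(a)** Let $\Xi=\langle y-u,\lambda-w\rangle$ under $\alpha\otimes\beta$. The sum $G+\Xi$ is a function of $y$ plus a function of $\lambda$, so it is uncorrelated with $\Xi$. Since $G\ge0$ and $|\Xi|\le RM$,
$$\operatorname{Tr}(C_\alpha C_\beta)=\mathbb E\,\Xi^2=-\mathbb E[\Xi G]\le RM\cdot\mathrm{Gap}.$$
Cauchy–Schwarz applied to the singular values gives $\mathrm{Fid}^2\le m\operatorname{Tr}(C_\alpha C_\beta)$.

For $h(y)=\|y_+\|$, let $s=\min\{1,\sqrt{m\varepsilon}\}$. Let $\beta$ put mass $s/m$ on each standard basis vector and the remaining mass on $0$. Let $\alpha$ be its reflection through the origin. Then $\mathrm{Gap}=s^2/m\le\varepsilon$ and $\mathrm{Fid}=\operatorname{Tr}C_\beta=s-s^2/m\ge s/2$.

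**(b)** The upper bound is (a). For the lower bound, take distinct $\lambda^\pm\in\partial h(y_0)$ at an interior point $y_0$. Choose $y_1\in\mathcal Y$ with $c=|\langle\lambda^+-\lambda^-,y_1-y_0\rangle|>0$. Let $\beta$ be uniform on $\{\lambda^+,\lambda^-\}$. Let $\alpha$ put mass $s=\varepsilon/2$ on $y_1$ and the rest on $y_0$. Then $\mathrm{Fid}=\frac c2\sqrt{s(1-s)}$ and $\mathrm{Gap}\le sRM$.

**(c)** First take $h=\|\cdot\|_*$, so that both $Y\sim\alpha$ and $\Lambda\sim\beta$ have spectral norm at most $1$. Write $U,W$ for their means. The matrices $B_1=\mathbb E(YY^T)^{1/2}$ and $B_2=\mathbb E(Y^TY)^{1/2}$ satisfy

$$\begin{gathered}\mathbb E\,YY^T\preceq B_1\preceq I,\qquad B_2\preceq I,\qquad\begin{pmatrix}B_1&U\\U^T&B_2\end{pmatrix}\succeq0,\qquad\mathbb E\,\Lambda\Lambda^T\preceq I,\\ \mathbb E_\alpha h=\tfrac12(\operatorname{Tr}B_1+\operatorname{Tr}B_2),\qquad\mathbb E_\beta h^*=0.\end{gathered}\tag{S6}$$

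Let $T=I-WW^T\succeq0$. The block inequality gives $2\langle W,U\rangle\le\operatorname{Tr}(W^TB_1W)+\operatorname{Tr}B_2$. Hence
$$2\,\mathrm{Gap}\ge\operatorname{Tr}(TB_1)\ge\mathbb E\langle Y,TY\rangle .$$
For $\eta>0$, let $H$ be the operator $Y\mapsto(T+\eta I)Y$. Then
$$\operatorname{Tr}(HC_\alpha)\le2\,\mathrm{Gap}+\eta n,\qquad\operatorname{Tr}(H^{-1}C_\beta)=\operatorname{Tr}\big[(T+\eta I)^{-1}(\mathbb E\Lambda\Lambda^T-WW^T)\big]\le n .$$
Lemma S-1(ii) with $\eta\to0$ gives $\mathrm{Fid}^2\le2n\,\mathrm{Gap}$. Dividing $h$ by $n$ gives $\mathrm{Fid}^2\le2\,\mathrm{Gap}$.

For the lower bound, let $O$ have orthonormal rows and put $s=\sqrt{\varepsilon/2}$. Let $\alpha$ put mass $s$ on $O$ and the rest on $0$. Let $\beta$ put mass $s$ on $-O/n$ and the rest on $O/n$. Then $\mathrm{Fid}=2s(1-s)$ and $\mathrm{Gap}=2s^2=\varepsilon$.

*The semidefinite program of Remark 1.* Lemma S-2 uses a pair only through its first two moments and the numbers $\mathbb E_\alpha h$ and $\mathbb E_\beta h^*$. Its proof applies to any compact convex set of such data that contains the point masses, has $\mathrm{Gap}\ge0$, and has positive semidefinite covariances with traces at most $R^2$ and $M^2$. The function $\rho_h$ is then computed over that set.

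The constraints (S6), together with $C_\alpha,C_\beta\succeq0$, define such a set. The upper bound just proved used no other information. Let $\Sigma=C_{\alpha,k}+uu^T$ and $\Sigma'=C_{\beta,k}+ww^T$, which are affine in the moments. The block-matrix formula for fidelity [25] and a Schur complement give
$$\mathrm{Fid}_k+\langle u,w\rangle=\max\left\{\operatorname{Tr}Z:\begin{pmatrix}1&u^T&w^T\\u&\Sigma&Z\\w&Z^T&\Sigma'\end{pmatrix}\succeq0\right\}.$$
All other terms of (6) are affine. So (6), taken over this set, is a semidefinite program of polynomial size.

**(d)** Let $q'$ be the conjugate exponent. On $\mathcal Y\times\mathrm{dom}\,h^*=[-1,1]^2$,
$$G(y,\lambda)=|y|^q/q+|\lambda|^{q'}/q'-\lambda y .$$
By symmetry we may assume $q\ge2$. On $[-1,1]$, the function $h$ exceeds its tangent at $u$ by at least $2^{2-q}|y-u|^q/q$, and $h^*$ is $(q'-1)$-strongly convex. By (S5) and Jensen's inequality, $C_\alpha=O_q(\mathrm{Gap}^{2/q})$ and $C_\beta=O_q(\mathrm{Gap})$. Hence
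$$\mathrm{Fid}=O_q\big(\mathrm{Gap}^{1/q+1/2}\big)=O_q\big((\mathrm{Gap}+\varepsilon)\,\varepsilon^{1/q-1/2}\big).$$

For the lower bound, let $\alpha$ be uniform on $\{\pm\varepsilon^{1/q}\}$. Let $\beta$ put mass $\varepsilon/2$ on each of $\pm1$ and the rest on $0$. Then $\mathrm{Gap}=\varepsilon$ and $\mathrm{Fid}=\varepsilon^{1/q+1/2}$.

**(e)** The conjugate $h^*$ is $(1/L_h)$-strongly convex. By (S5) and Lemma S-1(ii),
$$\mathrm{Gap}\ge\frac\mu2\operatorname{Tr}C_\alpha+\frac1{2L_h}\operatorname{Tr}C_\beta\ge\sqrt{\mu/L_h}\;\mathrm{Fid}.\qquad∎$$
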